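\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rpp}{\mathbb{R}_{>0}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Pms}{\mathcal{P}_{*}}
\newcommand{\Pz}{\mathcal{P}_{0}}
\newcommand{\hk}{\hat\kappa}
\newcommand{\hks}{\hat\kappa^\star}
\newcommand{\diag}[1]{\operatorname{diag}(#1)}
\newcommand{\length}[1]{\operatorname{length}(#1)}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\LCP}{\mathrm{LCP}}
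\newcommand{\IPA}{\mathsf{IPA}}

\title{Handicap reduction by halving rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The running time of interior point algorithms for a Linear Complementarity Problem (LCP) with a sufficient matrix $\mM$ depends on the handicap number $\hk(\mM)$. E.-Nagy and V\'egh (2026) proved that $\hk(\mM)\le 2^{O(nL)}$ for an $n\times n$ sufficient matrix of encoding length $L$. They also showed that the LCP can be solved in time polynomial in the input size and linear in $\hks(\mM)$, the infimum of the handicap number over all positive row scalings.

We give simpler proofs of both theorems. Cramer's rule and the inequality $2ab\le a^2+b^2$ yield the stronger bound $1+4\hk(\mM)\le 4^L$, which is tight up to a constant factor. The same argument proves V\"aliaho's theorem, and shows in a few lines that there are near-optimal row scalings of bounded range. For the algorithmic result, one rule replaces the Ellipsoid Method: when the interior point algorithm fails, halve the row with the most negative term in its certificate of failure.
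\end{abstract}

\section{Introduction}
Given $\mM\in\R^{n\times n}$ and $q\in\R^n$, the Linear Complementarity Problem asks for $x,s\in\R^n$ with
\begin{equation}\tag{LCP$(\mM,q)$}
s=\mM x+q\, ,\quad x^\top s=0\, ,\quad x,s\ge \0\, .
\end{equation}
Linear and convex quadratic programming are special cases \cite{CPS}, and for arbitrary $\mM$ the problem is NP-complete \cite{Chung}. Kojima, Megiddo, Noma, and Yoshise \cite{KMNY} identified a parameter of $\mM$ that controls the performance of Interior Point Algorithms (IPAs). This paper simplifies the proofs of the two main theorems of E.-Nagy and V\'egh \cite{ENV} on that parameter.

\paragraph{The handicap number}
Let $\circ$ denote the coordinate-wise product. Write $y^+=\max\{y,\0\}$ and $y^-=\max\{-y,\0\}$ for the positive and negative parts of a vector $y$. The \emph{handicap number} $\hk(\mM)$ is the least $\kappa\ge0$ such that
\begin{equation}\label{eq:handicap}
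\|y^-\|_1\le (1+4\kappa)\,\|y^+\|_1\qquad\text{whenever } y=x\circ \mM x\, ,\ x\in\R^n\, ,
\end{equation}
and is $\infty$ if there is no such $\kappa$. The matrices with finite handicap number form the class $\Pms$. For these matrices, the IPA of \cite{KMNY} takes time polynomial in the input size and linear in $\hk(\mM)$. De Klerk and E.-Nagy \cite{dKEN} showed that $\hk(\mM)$ can be exponential in the encoding length $L$ of $\mM$, and asked whether $2^{\mathrm{poly}(L)}$ is always an upper bound on $\Pms$. The first main theorem of \cite{ENV} confirms this.

\paragraph{Rescaling the rows}
For $d\in\Rpp^n$, a pair $(x,s)$ solves $\LCP(\mM,q)$ exactly when $(x,d\circ s)$ solves $\LCP(\diag d\mM,\diag d q)$. The two matrices can nevertheless have very different handicap numbers.

\begin{definition}[\cite{ENV}]
The \emph{optimized handicap number} of $\mM$ is $\hks(\mM)\coloneqq\inf\{\hk(\diag d\mM)\mid d\in\Rpp^n\}$.
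\end{definition}

The second main theorem of \cite{ENV} replaces $\hk(\mM)$ by $\hks(\mM)$ in the running time, although no good scaling is given in advance.

\subsection{Our contributions}
We first sharpen the bound $2^{O(nL)}$ of \cite[Theorem 1.2]{ENV}.

\begin{theorem}\label{thm:bound}
If $\mM\in\Pms\cap\Q^{n\times n}$ has encoding length $L$, then $1+4\hk(\mM)\le 4^L$.
\end{theorem}

The proof in \cite{ENV} decomposes a vector into vertices of a polytope and analyzes combinations of two vertices. We work instead with the numbers
\begin{equation}\label{eq:beta}
\beta_{ij}\coloneqq\sup_{z\in\Rpp^n}4\,\mR(z)_{ij}^2\quad (i\ne j)\, ,\qquad\text{where}\quad \mR(z)\coloneqq(\mI+\mZ\mM\mZ)^{-1}\, ,\quad \mZ\coloneqq\diag z\, .
\end{equation}
They bound the negative entries of $x\circ\mM x$ in terms of the positive ones (Lemma~\ref{lem:pairwise}). Each $\mR(z)_{ij}$ is a ratio of two polynomials in $z$ whose coefficients are, up to sign, minors of $\mM$. For $\mM\in\Pms$, the denominator has nonnegative coefficients, and every monomial of the numerator is the geometric mean of two monomials of the denominator. This bounds the ratio uniformly in $z$.

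The same argument characterizes $\Pms$ in terms of the following notion.

\begin{definition}[\cite{CPV}]
A matrix $\mM$ is \emph{column sufficient} if no vector $x\circ\mM x$ is both nonpositive and nonzero. It is \emph{row sufficient} if $\mM^\top$ is column sufficient, and \emph{sufficient} if it has both properties.
\end{definition}

\begin{theorem}[{\cite[Theorem 1.4]{ENV}}]\label{thm:valiaho}
For $\mM\in\R^{n\times n}$, the following statements are equivalent.
\begin{enumerate}[(A)]
\item $\mM\in\Pms$.
\item $\mM$ is sufficient.
\item If $u,v\in\R^n$ and the vectors $v\circ\mM v$ and $u\circ\mM v+v\circ\mM u$ are both nonpositive, then both are zero.
\end{enumerate}
\end{theorem}

Here (A)$\Rightarrow$(B) is due to Guu and Cottle \cite{GC}, the converse to V\"aliaho \cite{Val}, and condition (C) to \cite{ENV}. Our largest simplification concerns the algorithmic theorem.

\begin{theorem}[{\cite[Theorem 1.5]{ENV}}]\label{thm:main}
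There is an algorithm that, given $\mM\in\Q^{n\times n}$ and $q\in\Q^n$, terminates in time $(1+\hks(\mM))\cdot\mathrm{poly}(\length{\mM,q})$ with one of the following:
\begin{enumerate}[(i)]
\item a solution of $\LCP(\mM,q)$;
\item a dual certificate of infeasibility;
\item the correct conclusion that $\mM\notin\Pms$.
\end{enumerate}
\end{theorem}

The proof in \cite{ENV} has two parts. The first and longest shows that some near-optimal scaling has entries of bounded range, through a case analysis over the blocks of a block triangular form of $\mM$. In terms of \eqref{eq:beta}, a good scaling is just a solution of the inequalities $d_i\beta_{ij}\le\tau d_j$, where $\tau$ is about $1+4\hks(\mM)$. Each inequality has only two variables, so the bound on the range takes a few lines.

The second part searches for a scaling by the Ellipsoid Method. Its separation oracle is an IPA that either solves the rescaled LCP or returns a vector $x$ showing that the current handicap number is large. We keep this IPA, but respond to $x$ by halving the weight $d_i$ for which $d_ix_i(\mM x)_i$ is smallest. One chain of inequalities shows that $d$ always stays above a good scaling. The number of IPA calls per guess of $\tau$ drops from $O(n^4(L+\log\tau))$ to $O(n^2L)$. All weights are powers of two, so they need no rounding.

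Theorems~\ref{thm:bound} and~\ref{thm:valiaho} are proved from basic linear algebra. For Theorem~\ref{thm:main} we also use linear programming and two published results, stated in Section~\ref{sec:alg}: an existence theorem for LCP solutions, and the IPA just mentioned. Neither result involves rescaling.

\paragraph{Related work}
The matrix $\mR(z)$ arises in the Newton steps of IPAs, and estimates of such steps by the handicap number go back to \cite{KMNY}. Ma, V\'egh, and Vladu \cite[Theorem 1.1]{MVV} recently characterized $\Pms$ by the finiteness of $\sup_z\|\mR(z)\|_2$, and expressed this supremum exactly through $\hk(\mM)$. Our Lemmas~\ref{lem:pairwise} and~\ref{lem:converse} are entrywise counterparts of their theorem, which we do not use. They also rescale individual Newton matrices by path products to obtain a faster IPA, but keep the Ellipsoid Method for the dependence on $\hks(\mM)$.

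Describing good rescalings by pairwise quantities follows the treatment of circuit imbalances by Dadush, Huiberts, Natura, and V\'egh \cite{DHNV}. Expanding in minors to get bounds uniform over diagonal weights is familiar from weighted least squares \cite{BT}. Our condition on minors is a determinantal relative of the criterion of Cottle and Guu \cite{CG}, which tests $2\times2$ principal submatrices of principal pivotal transforms. The halving rule is in the spirit of Chubanov's algorithm \cite{Chubanov} and Littlestone's Winnow \cite{Littlestone}. From \cite{ENV} we retain the initial feasibility test, the use of IPA certificates to update the scaling, the doubling of $\tau$, and the idea of truncating large gaps in a sorted scaling.

\paragraph{Organization}
After the preliminaries in Section~\ref{sec:prelim}, we prove Theorem~\ref{thm:bound} in Section~\ref{sec:bound} and Theorem~\ref{thm:valiaho} in Section~\ref{sec:valiaho}. Section~\ref{sec:rescale} constructs a scaling of bounded range, and Section~\ref{sec:alg} uses it to prove Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} has closing remarks.

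\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
Let $[n]=\{1,\dots,n\}$, and let $e^i$ be the $i$-th unit vector. For $S\subseteq[n]$ we write $S+i$ for $S\cup\{i\}$. The submatrix of $\mM$ with rows $S$ and columns $T$ is $\mM_{S,T}$. We put
\[
p_S\coloneqq\det\mM_{S,S}\, ,\qquad z_S\coloneqq\prod_{k\in S}z_k\, ,\qquad h(\mM)\coloneqq1+4\hk(\mM)\, ,
\]
with $p_\emptyset=z_\emptyset=1$. Scaling the rows by $d\in\Rpp^n$ replaces $y$ by $d\circ y$ in \eqref{eq:handicap}. This changes $h$ by a factor of at most $\max_{i,j}d_i/d_j$, so $\hks(\mM)$ is finite if and only if $\mM\in\Pms$.

\paragraph{Sufficient matrices and $\Pz$-matrices}
We write $\mM\in\Pz$ if $p_S\ge0$ for all $S$. By \eqref{eq:handicap}, every $\Pms$-matrix is column sufficient. In turn, every column sufficient matrix is in $\Pz$. Indeed, if $p_S<0$, then $\mM_{S,S}$ has a real eigenvalue $\mu<0$, and an eigenvector padded with zeros gives $x\ne\0$ with $x\circ\mM x=\mu\, x\circ x$.

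Multilinearity of the determinant gives
\begin{equation}\label{eq:det}
\det(\mI+\mZ\mM\mZ)=\sum_{T\subseteq[n]}p_T\,z_T^2\, .
\end{equation}
For $\mM\in\Pz$ this is at least $1$. Hence $\mR(z)$ and $\beta_{ij}\in[0,\infty]$ in \eqref{eq:beta} are well defined.

\paragraph{Encoding length}
An integer $a\ne0$ has length $1+\lceil\log_2|a|\rceil$, and $0$ has length $1$. Entries of rational matrices and vectors are written as fractions with positive denominators, and $\length{\cdot}$ is the total length of all numerators and denominators. If $a/b$ has length $\ell$, then $|a|$ and $b$ are both at most $2^{\ell-2}$. Thus, for $\mM_{kl}=a_{kl}/b_{kl}$ and $L=\length\mM$,
\begin{equation}\label{eq:length}
\prod_{k,l\in[n]}\big(|a_{kl}|+b_{kl}\big)\le 2^{L-n^2}\le 2^L/n\, .
\end{equation}

\section{Bounding the handicap number by minors}\label{sec:bound}
The first lemma reduces Theorem~\ref{thm:bound} to a bound on the numbers $\beta_{ij}$. The idea is to choose $z$ so that $\mZ^{-1}x$ and $\mZ\mM x$ cancel in the coordinates where $x\circ\mM x$ is negative.

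\begin{lemma}\label{lem:pairwise}
Let $\mM\in\Pz$, and suppose that $\beta_{ij}\le\beta<\infty$ for all $i\ne j$. Then every vector $y=x\circ\mM x$ satisfies
\begin{equation}\label{eq:pairwise}
y_i^-\le n\sum_{j\ne i}\beta_{ij}\,y_j^+\qquad\forall i\in[n]\, .
\end{equation}
In particular, $h(\mM)\le\max\{1,n^2\beta\}$.
\end{lemma}
\begin{proof}
We may assume $y_i<0$. Let $s=\mM x$, and for $\varepsilon>0$ set
\[
z_i\coloneqq\sqrt{\frac{|x_i|}{|s_i|}}\, ,\qquad z_j\coloneqq\sqrt{\frac{|x_j|+\varepsilon}{|s_j|+\varepsilon}}\quad(j\ne i)\, ,\qquad b\coloneqq\mZ^{-1}x+\mZ s\, .
\]
Then $\mZ^{-1}x=\mR(z)b$. Also $b_i=0$, because $x_i$ and $s_i$ have opposite signs. Hence
\[
\sqrt{y_i^-}=\frac{|x_i|}{z_i}\le\frac12\sum_{j\ne i}\sqrt{\beta_{ij}}\;|b_j|\, .
\]
As $\varepsilon\to0$, we have $x_j/z_j\to\sgn(x_j)\sqrt{|y_j|}$ and $z_js_j\to\sgn(s_j)\sqrt{|y_j|}$; this includes the cases $x_j=0$ and $s_j=0$. Therefore $|b_j|\to2(y_j^+)^{1/2}$, and \eqref{eq:pairwise} follows by the Cauchy--Schwarz inequality. Summing \eqref{eq:pairwise} over $i$ gives the last claim.
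\end{proof}

We will bound $\beta_{ij}$ using the following property.

\begin{definition}
A matrix $\mM$ satisfies the \emph{minor condition} if $\mM\in\Pz$ and, for all $i\ne j$ and $S\subseteq[n]\setminus\{i,j\}$,
\begin{equation}\label{eq:minor}
\det\mM_{S+i,S+j}\ne0\quad\Longrightarrow\quad p_S\,p_{S+i+j}>0\ \text{ or }\ p_{S+i}\,p_{S+j}>0\, .
\end{equation}
\end{definition}

To verify it, we test $\mM$ on vectors $x$ for which $x\circ\mM x$ has only two nonzero entries. The case $S=\emptyset$, $t=1$ of the next construction appears in \cite[Section 5]{ENV}.

\begin{lemma}\label{lem:test}
Let $\mM$ be column sufficient, $i\ne j$, $S\subseteq[n]\setminus\{i,j\}$, and $m\coloneqq\det\mM_{S+i,S+j}\ne0$. There are $u,v\in\R^n$ such that, for every $t>0$, the vector $x=u+tv$ satisfies
\begin{equation}\label{eq:test}
x\circ\mM x=-t\,e^i+f(t)\,e^j\, ,\qquad\text{where}\quad f(t)\coloneqq\frac{(p_{S+i}+t\,p_S)(p_{S+i+j}+t\,p_{S+j})}{m^2}>0\, .
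\end{equation}
\end{lemma}
\begin{proof}
Let $T=S+i+j$, and obtain $\mN$ from $\mM$ by adding $t$ to the entry $(i,i)$. Define $x$, supported on $T$, by
\[
x_i=1\, ,\qquad \mM_{S+i,S+j}\,x_{S+j}=-\mN_{S+i,\{i\}}\, .
\]
Then $x$ is affine in $t$ and $(\mN x)_{S+i}=\0$, that is, $(\mM x)_S=\0$ and $(\mM x)_i=-t$. It remains to compute $x_j(\mM x)_j$, which is positive by column sufficiency. Cramer's rule gives
\[
\pm m\,x_j=\det\mN_{S+i,S+i}=p_{S+i}+t\,p_S\, .
\]
Multiplying $\mN_{T,T}\,x_T=(\mM x)_j\,e^j_T$ by the adjugate of $\mN_{T,T}$ and reading coordinate $i$ gives
\[
\pm m\,(\mM x)_j=\det\mN_{T,T}=p_{S+i+j}+t\,p_{S+j}\, .
\]
Both right-hand sides are nonnegative since $\mM\in\Pz$, so $x_j(\mM x)_j=f(t)$.
\end{proof}

\begin{lemma}\label{lem:minor}
Every $\Pms$-matrix satisfies the minor condition.
\end{lemma}
\begin{proof}
Let $\mM\in\Pms\subseteq\Pz$, and suppose that \eqref{eq:minor} fails for some $i,j,S$. Then the linear coefficient of $f$ in \eqref{eq:test} is zero, and so is one of $p_S$ and $p_{S+i+j}$. Thus $f(t)=c$ or $f(t)=ct^2$ for a constant $c$. But \eqref{eq:handicap} requires $t\le h(\mM)f(t)$ for all $t>0$, which is impossible in either case.
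\end{proof}

\begin{lemma}\label{lem:beta}
If $\mM$ satisfies the minor condition, then all $\beta_{ij}$ are finite. If $\mM$ is also rational with $L=\length\mM$, then $\beta_{ij}\le4^L/n^2$.
\end{lemma}
\begin{proof}
Fix $i\ne j$. Let $S$ range over the subsets of $[n]\setminus\{i,j\}$, and put $m_S=\det\mM_{S+i,S+j}$. By Cramer's rule, with the cofactor expanded by multilinearity as in \eqref{eq:det},
\[
\mR(z)_{ij}=\frac{\sum_S\pm\, m_S\,z_iz_jz_S^2}{\sum_{T\subseteq[n]}p_T\,z_T^2}\, .
\]
Let $\delta$ be the least positive value among the $p_T$. Note that $z_iz_jz_S^2=z_S\,z_{S+i+j}=z_{S+i}\,z_{S+j}$. If $m_S\ne0$, then \eqref{eq:minor} therefore gives two distinct sets $U,V$ with $p_U,p_V\ge\delta$ and $z_iz_jz_S^2=z_Uz_V$. Consequently,
\[
2z_iz_jz_S^2\le z_U^2+z_V^2\le\frac1\delta\sum_{T\subseteq[n]}p_T\,z_T^2\, .
\]
It follows that, for every $z\in\Rpp^n$,
\[
2\,|\mR(z)_{ij}|\le\frac1\delta\sum_S|m_S|\le\frac1\delta\prod_{k,l\in[n]}\big(1+|\mM_{kl}|\big)\, .
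\]
The last step holds because the terms in the Leibniz expansions of all the $m_S$ are products over pairwise different sets of positions of $\mM$. This proves finiteness.

If $\mM_{kl}=a_{kl}/b_{kl}$, then every $p_T$ is an integer multiple of $1/\prod_{k,l}b_{kl}$, so $1/\delta\le\prod_{k,l}b_{kl}$. Now \eqref{eq:length} gives $2|\mR(z)_{ij}|\le2^L/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
By Lemmas~\ref{lem:minor} and~\ref{lem:beta}, we can apply Lemma~\ref{lem:pairwise} with $\beta=4^L/n^2$.
\end{proof}

\section{A determinantal proof of V\"aliaho's theorem}\label{sec:valiaho}
The lemmas above apply to real matrices, and already do most of the work for Theorem~\ref{thm:valiaho}.

\begin{proof}[Proof of Theorem~\ref{thm:valiaho}]
Let (D) denote the minor condition. Lemmas~\ref{lem:pairwise}, \ref{lem:minor} and~\ref{lem:beta} show that (A)$\Leftrightarrow$(D). Each of (A), (B), (C) implies column sufficiency (for (C), take $u=\0$), and hence $\mM\in\Pz$.

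(A)$\Rightarrow$(B). Condition (D) is invariant under transposition. So $\mM^\top$ is in $\Pms$ as well, and is column sufficient.

(B)$\Rightarrow$(D). Let $\det\mM_{S+i,S+j}\ne0$. Since $f(1)>0$ in Lemma~\ref{lem:test}, the sums $p_S+p_{S+i}$ and $p_{S+j}+p_{S+i+j}$ are positive. The same lemma for $\mM^\top$, with $i$ and $j$ exchanged, shows that $p_S+p_{S+j}$ and $p_{S+i}+p_{S+i+j}$ are positive. Hence, if $p_S=0$ or $p_{S+i+j}=0$, then $p_{S+i}\,p_{S+j}>0$.

(A)$\Rightarrow$(C). Suppose that $v\circ\mM v\le\0$ and $g\coloneqq u\circ\mM v+v\circ\mM u\le\0$. Column sufficiency gives $v\circ\mM v=\0$. Apply \eqref{eq:handicap} to $x=v+\varepsilon u$, divide by $\varepsilon>0$, and let $\varepsilon\to0$. We get $\|g^-\|_1\le h(\mM)\|g^+\|_1=0$.

(C)$\Rightarrow$(D). If \eqref{eq:minor} fails, take $u,v,f$ from Lemma~\ref{lem:test}. As in Lemma~\ref{lem:minor}, $f(t)=c$ or $f(t)=ct^2$. Comparing coefficients of the powers of $t$ in \eqref{eq:test}, we find that $u\circ\mM v+v\circ\mM u=-e^i$, and that $v\circ\mM v$ or $u\circ\mM u$ is zero. So $(u,v)$ or $(v,u)$ violates (C).
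\end{proof}

\section{Near-optimal rescalings of bounded range}\label{sec:rescale}
We start with a converse of Lemma~\ref{lem:pairwise} that holds for every row scaling.

\begin{lemma}\label{lem:converse}
Let $\mM\in\Pms$ and $d\in\Rpp^n$ with $h(\diag d\mM)\le\tau$. Then $d_i\beta_{ij}\le\tau d_j$ for all $i\ne j$.
\end{lemma}
\begin{proof}
For $z\in\Rpp^n$, let $r=\mR(z)e^j$ and $x=\mZ r$. Then $y\coloneqq x\circ\mM x=r\circ(\mZ\mM\mZ r)=r\circ(e^j-r)$. Thus $y_k=-r_k^2$ for $k\ne j$, and $y_j=r_j(1-r_j)\le1/4$. Inequality \eqref{eq:handicap} for $\diag d\mM$ now gives $d_ir_i^2\le\tau d_j/4$. Since $r_i=\mR(z)_{ij}$, the claim follows by taking the supremum over $z$.
\end{proof}

The next statement takes the place of \cite[Theorem 5.4]{ENV}.

\begin{theorem}\label{thm:rescale}
Let $\mM\in\Pms\cap\Q^{n\times n}$ with $L=\length\mM$, and suppose that $h(\diag d\mM)\le\tau$ for some $d\in\Rpp^n$. Then there is $w\in[4^{-nL},1]^n$ such that every vector $y=x\circ\mM x$ satisfies
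\begin{equation}\label{eq:w}
w_i\,y_i^-\le n\tau\sum_{j=1}^n w_j\,y_j^+\qquad\forall i\in[n]\, .
\end{equation}
\end{theorem}
\begin{proof}
Number the indices so that $d_1\ge\dots\ge d_n$, and define
\[
w_1\coloneqq1\, ,\qquad \frac{w_{k+1}}{w_k}\coloneqq\max\left\{\frac{d_{k+1}}{d_k}\, ,\ 4^{-L}\right\}\quad(1\le k<n)\, .
\]
These ratios lie in $[4^{-L},1]$, so $w\in[4^{-nL},1]^n$. By \eqref{eq:pairwise}, it suffices to show that $w_i\beta_{ij}\le\tau w_j$ for $i\ne j$.

If $w_i/w_j\le d_i/d_j$, this follows from Lemma~\ref{lem:converse}. Otherwise $i>j$, and one of the ratios $w_{k+1}/w_k$ with $j\le k<i$ equals $4^{-L}$. Then $w_i/w_j\le4^{-L}$, while $\beta_{ij}\le4^L$ by Lemmas~\ref{lem:minor} and~\ref{lem:beta}. Hence $w_i\beta_{ij}\le w_j\le\tau w_j$.
\end{proof}

\section{An LCP algorithm that halves rows}\label{sec:alg}
We now prove Theorem~\ref{thm:main}. By Farkas' lemma, the system $x\ge\0$, $\mM x+q\ge\0$ is infeasible exactly when there is $\lambda\in\R^n$ with
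\begin{equation}\label{eq:dual}
\lambda\ge\0\, ,\qquad\mM^\top\lambda\le\0\, ,\qquad q^\top\lambda=-1\, .
\end{equation}
As in \cite{ENV}, a \emph{dual certificate of infeasibility} is a solution of the dual LCP of Fukuda and Terlaky \cite{FT}. This is a solution of \eqref{eq:dual} with $\lambda\circ\mM^\top\lambda=\0$. For row sufficient $\mM$, the last equation follows from \eqref{eq:dual}.

We use two known results. The first is due to Cottle, Pang, and Venkateswaran. The second is the IPA of Ill\'es, Nagy, and Terlaky, in the form used in \cite[Section 6]{ENV}.

\begin{theorem}[{\cite{CPV}; see also \cite[Section 3.5]{CPS}}]\label{thm:exist}
If $\mM$ is row sufficient and some $x\ge\0$ satisfies $\mM x+q\ge\0$, then $\LCP(\mM,q)$ has a solution.
\end{theorem}

\begin{theorem}[{\cite[Theorem 20]{INT}}]\label{thm:ipa}
There is an algorithm $\IPA(\mM,q,\rho)$ with the following guarantee. Given $\rho\ge0$ and rational $\mM,q$ for which $\LCP(\mM,q)$ has a solution, it runs in time $(1+\rho)\cdot\mathrm{poly}(\length{\mM,q})$. It returns either a solution of $\LCP(\mM,q)$, or a vector $x\in\Q^n$ such that $y=x\circ\mM x$ satisfies
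\[
\|y^-\|_1>(1+4\rho)\,\|y^+\|_1\, .
\]
In both cases, the output has encoding length $\mathrm{poly}(\length{\mM,q})$.
\end{theorem}

\paragraph{The algorithm}
Algorithm~\ref{alg:main} runs in \emph{phases}, one for each guess $\tau$ of $1+4\hks(\mM)$. Theorem~\ref{thm:ipa} promises nothing for an LCP without a solution. We therefore stop each call when its time bound expires, and check its output. If there is no valid output, we terminate with the conclusion $\mM\notin\Pms$.

\begin{algorithm}[ht]
\caption{Row halving}\label{alg:main}
\begin{algorithmic}[1]
\Require $\mM\in\Q^{n\times n}$ with $L=\length\mM$, and $q\in\Q^n$.
\If{the linear system \eqref{eq:dual} has a solution $\lambda$}
  \State \Return $\lambda$ if $\lambda\circ\mM^\top\lambda=\0$, and ``$\mM\notin\Pms$'' otherwise.
\EndIf
\For{$\tau=1,2,4,8,\dots,4^L$}
  \State $d\gets\1$.
  \While{$\min_k d_k\ge4^{-nL}$}
    \State Call $\IPA(\diag d\mM,\diag d q,n^2\tau)$.
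    \If{it returns a solution $(x,s)$}
      \State \Return $(x,\diag d^{-1}s)$.
    \Else
      \State For the returned vector $x$, choose $i$ minimizing $d_ix_i(\mM x)_i$, and set $d_i\gets d_i/2$.
    \EndIf
  \EndWhile
\EndFor
\State \Return ``$\mM\notin\Pms$''.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A phase ends once some coordinate has been halved $2nL+1$ times, so it makes at most $2n^2L+1$ calls. In every call, the weights are powers of two between $2^{-2nL}$ and $1$. The rescaled instance thus has polynomial encoding length, and phase $\tau$ takes time $\tau\cdot\mathrm{poly}(\length{\mM,q})$. The initial linear system is solved in polynomial time.

Outputs of types (i) and (ii) are valid by construction. If $\mM\notin\Pms$, then output (iii) is also valid, the algorithm terminates, and $\hks(\mM)=\infty$; nothing more is required.

So let $\mM\in\Pms$. By Theorem~\ref{thm:valiaho}, $\mM$ is row sufficient. If \eqref{eq:dual} is feasible, we therefore return a dual certificate. Otherwise, by Theorem~\ref{thm:exist}, the LCP and all its rescalings have solutions, and every call gives a valid output.

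Call $\tau$ \emph{good} if some positive row scaling of $\mM$ has $h\le\tau$. We claim that a phase with a good $\tau$ returns a solution. Take $w$ from Theorem~\ref{thm:rescale}. We show that
\[
d\ge w
\]
holds throughout the phase. This is true for $d=\1$. Suppose it holds before a call that returns a vector $x$ instead of a solution. Let $y=x\circ\mM x$, and let $i$ be the chosen index. By Theorem~\ref{thm:ipa} and the choice of $i$,
\[
(1+4n^2\tau)\sum_j d_jy_j^+<\sum_j d_jy_j^-\le n\,d_iy_i^-\, .
\]
In particular, $y_i^->0$. Together with \eqref{eq:w} and $w\le d$, this gives
\[
w_iy_i^-\le n\tau\sum_j w_jy_j^+\le n\tau\sum_j d_jy_j^+\le\frac{n^2\tau}{1+4n^2\tau}\,d_iy_i^-\le\frac{d_i}{2}\,y_i^-\, .
\]
Hence $w_i\le d_i/2$, and $d\ge w$ still holds after the halving. As all entries of $w$ are at least $4^{-nL}$, the condition of the while loop never fails. The phase can thus only end by returning a solution, which proves the claim.

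The value $\tau=4^L$ is good by Theorem~\ref{thm:bound}, so the algorithm returns a solution. Every $\tau>1+4\hks(\mM)$ is good as well, so the last phase executed has $\tau\le2(1+4\hks(\mM))$. The values of $\tau$ over all executed phases sum to at most $4(1+4\hks(\mM))$, which gives the claimed running time.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
As a function of $L$, the bound in Theorem~\ref{thm:bound} is tight up to a constant factor. For an integer $k\ge0$, let
\[
\mM=\begin{pmatrix}1&2^{k+1}\\0&1\end{pmatrix},\qquad x=\begin{pmatrix}-2^k\\1\end{pmatrix}.
\]
All principal minors of $\mM$ are positive, so it satisfies the minor condition and is in $\Pms$. We have $L=k+9$ and $x\circ\mM x=(-4^k,1)$. Hence $1+4\hk(\mM)\ge4^{L-9}$.

Algorithm~\ref{alg:main} never computes $w$ or the numbers $\beta_{ij}$; they appear only in the analysis. It does restart the IPA after every halving, and it is natural to ask how much can be saved by continuing from the current iterate. Finally, $\hks(\mM)$ can itself be exponential in $L$ \cite[Proposition 1.6]{ENV}, so these results do not give a polynomial-time algorithm for all sufficient LCPs.

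\end{document}
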